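# Safe Screening of a Portfolio's Whole Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Guo and Wang select sparse portfolios by maximizing an $\ell_1$-penalized expected utility, and they discard assets by a safe screening rule at each penalty level. We ask whether a market can be screened once, for all penalty levels together. For isoelastic utility the normalized path is constant. For every other smooth utility we determine the cost, in assets and in time, on compact parts of the path, and for exponential and logarithmic utility on the entire path.

With $n$ observations and tolerance $\varepsilon$, the smallest common shortlist has worst-case size $\Theta(\varepsilon^{-1/2}\min\{n,1/\varepsilon\})$, however large the number $d$ of assets is. The smallest lossless shortlist is NP-hard to approximate within a factor $d^{1-\gamma}$, for any $\gamma>0$. The loss of a given shortlist can be computed to accuracy $\varepsilon$ from $O(\varepsilon^{-1/2})$ convex programs, and under the Strong Exponential Time Hypothesis no algorithm improves this exponent. As a consequence of the construction, testing stochastic spanning is coNP-complete.

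## 1 Introduction

A manager who faces thousands of assets can follow only a few of them. Du, Guo and Wang (2022) address this problem by solving an $\ell_1$-penalized expected utility problem on the nonnegative orthant and rescaling the solution to unit wealth. Building on gap safe rules (Ndiaye et al., 2017), they certify during the optimization that many assets have zero weight. Wada et al. (2026) give safe rules for cardinality-constrained quadratic portfolios. Such certificates concern one value of the tuning parameter. In practice a whole path of values is explored, and an asset discarded at one value may be needed at the next.

The geometry of regularization paths is well studied for quadratic problems, where the lasso path and the Markowitz frontier describe the same curve (Schmelzer and Hastie, 2026). Exact paths can have exponentially many pieces (Gärtner et al., 2012; Mairal and Yu, 2012). Approximate paths need only $O(\varepsilon^{-1/2})$ grid points (Giesen et al., 2012; Mairal and Yu, 2012; Ndiaye et al., 2019), and this count is tight (Giesen et al., 2012). These results count pieces. They do not tell us how many assets the pieces must use together, or whether an algorithm can decide that an asset is dispensable without visiting them.

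A related issue arises in finance. Balter and Schweizer (2021) bound the welfare loss from a finite menu of portfolios in a lognormal model. Arvanitis et al. (2019) say that a set of assets *spans* the market if no risk-averse investor gains from the other assets, and Arvanitis et al. (2024) search for small sets that nearly span. Efficiency of one portfolio can be tested by linear programming (Post, 2003), but to our knowledge the complexity of spanning has not been determined. This leads to the following question:

> *How many assets, and how much computation, does it take to screen a market once for the whole regularization path?*

We answer both parts. In the worst case, the path needs $\varepsilon^{-1/2}$ times as many assets as one of its points. Checking a shortlist takes $\varepsilon^{-1/2}$ convex programs, and a smaller exponent would give a faster algorithm for satisfiability. The upper bounds combine the grid idea above with Maurey's sparsification (Pisier, 1981; Clarkson, 2010). The main contribution is the matching lower bounds, which hold for each fixed utility that is not isoelastic.

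## 2 Market Characteristics

A *market* is a random vector $X=(X_1,\dots,X_d)$ of price relatives with values in $I=[1/2,2]$. A data matrix is a market with $n$ equally likely scenarios, so that expectations are sample averages. For $S\subseteq[d]$, let $\Delta_S$ be the set of long-only, fully invested portfolios supported on $S$. For a utility $v$, put

$$V_S(v)=\max_{w\in\Delta_S}\mathbb E\,v(w^\top X),\qquad V=V_{[d]},\qquad \ell_S(v)=V(v)-V_S(v).$$

A *risk-averse investor* is a $C^1$ function on $I$ whose derivative is positive and strictly decreasing.

Fix $u\in C^3(0,\infty)$ with $u'>0$ and $u''<0$. The strategy of Du, Guo and Wang solves

$$\min_{w\ge0}\ -\mathbb E\,u(w^\top X)+\lambda\|w\|_1\tag{1}$$

and returns $w/\|w\|_1$. For $t>0$, define

$$u_t(x)=\frac{u(tx)-u(t/2)}{t\,u'(t/2)},\qquad x\in I,$$

so that $0<u_t'\le1$.

**Lemma 1 (Path).** *The normalized nonzero solutions of (1), over all $\lambda>0$, are exactly the optimal portfolios of the utilities $u_t$, over all $t>0$. The correspondence is $t=\|w\|_1$.*

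Thus the path traces the effect of wealth on portfolio choice, a subject studied by Cass and Stiglitz (1972). If the relative risk aversion $R(z)=-zu''(z)/u'(z)$ is constant, then $u_t$ does not depend on $t$, and one optimization describes the whole path. We study the remaining case.

**Assumption 1 (Varying Risk Aversion).** $\mathcal T\subseteq(0,\infty)$ is an interval on which $R$ is not constant.

**Assumption 2 (Window).** Either $\mathcal T$ is compact, or $\mathcal T=(0,\infty)$ and $u$ is one of $1-e^{-a(z+\eta)}$, $\log(z+\eta)$ and $(z+\eta)^{1-\nu}$. Here $a>0$ and $0<\nu<1$, and $\eta>0$ in the last two cases.

Assumption 2 is needed only for upper bounds. Constants may depend on $u$ and $\mathcal T$, but never on the market.

**Definition 1 (Safe Shortlist).** The *path loss* of $S$ is $L(S)=\sup_{t\in\mathcal T}\ell_S(u_t)$. We call $S$ *$\varepsilon$-safe* if $L(S)\le\varepsilon$, and *safe* if $L(S)=0$.

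On a compact window, $L(S)$ is comparable to the largest loss of certainty-equivalent return.

## 3 Methodology

### 3.1 Sparse Shortlists

Let $s(\varepsilon,n)$ be the least $s$ such that every market with at most $n$ scenarios has an $\varepsilon$-safe shortlist of at most $s$ assets. The number of assets in the market is unrestricted, and $n=\infty$ is allowed.

**Theorem 1 (Size of a Shortlist).** *Under Assumptions 1 and 2, for all $n\ge4$ and all sufficiently small $\varepsilon$, uniformly in $n$,*

$$s(\varepsilon,n)\asymp\varepsilon^{-1/2}\min\{n,1/\varepsilon\}.$$

One point of the path needs only $O(\min\{n,1/\varepsilon\})$ assets. Theorem 1 says that, in the worst case, different grid points cannot usefully share their assets. Without a bound on $n$, a list of $s$ assets loses $O(s^{-1})$ at one penalty level, while its worst-case loss along the path is of order $s^{-2/3}$.

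### 3.2 Feature Screening

A particular market may admit a much shorter list than Theorem 1 guarantees. The next result shows that this cannot be recognized efficiently.

Inputs are rational data matrices, and $|X|$ denotes their bit length. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) states that for every $\gamma>0$ there is $k$ such that $k$-SAT on $m$ variables cannot be solved in time $O(2^{(1-\gamma)m})$.

**Theorem 2 (Hardness of Screening).** *Let Assumption 1 hold and fix $\gamma\in(0,1/2)$. Given a data matrix, a set $S_0$ of at most $d^\gamma$ assets and a rational $\varepsilon>0$, consider the following cases.*

*(a) Every optimal portfolio of every risk-averse investor is supported on $S_0$.*

*(b) Every $\varepsilon$-safe shortlist contains at least $d/3$ assets, and $S_0$ is not $\varepsilon$-safe.*

*It is NP-hard to distinguish (a) from (b). Under SETH, they cannot be distinguished in time $\varepsilon^{-1/2+\gamma}\operatorname{poly}(|X|)$.*

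In case (a), $S_0$ is safe. Hence the minimum size of a safe shortlist is NP-hard to approximate within $d^{1-\gamma}$, for every $\gamma>0$.

The proof builds a market whose path runs through all truth assignments of a formula. Each variable corresponds to a pair of hedging assets, and the hedge held for one variable creates the risk that the next pair must hedge. Successive positions then follow a tent map. A family of index assets becomes attractive only when all clauses are satisfied.

Exponential growth by folding goes back to Klee and Minty (1972), and the tent map is used in this way by Telgarsky (2016). Disser and Skutella (2019) used exponentially long pivot sequences to encode NP-hard problems. For a tight exponent we need more: the assignments must be enumerated with a utility gap of $4^{-m}$, up to polynomial factors. We achieve this by letting both positions and fees roughly halve at each fold.

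### 3.3 Algorithm

For differentiable concave functions $f$ and $v$ on $I$, define

$$G(f,v)=\max_{x,y\in I}\{f(y)-f(x)-v'(x)(y-x)\},\qquad \rho(x)=(x-\tfrac12)(2-x).$$

The quantity $G(f,v)$ bounds the loss of an investor $f$ who holds the portfolio optimal for $v$.

**Definition 2 (Grid).** An *$\varepsilon$-grid* is a sequence $v_0,\dots,v_N$ of concave $C^1$ functions with $0\le v_i'\le1$, each in the uniform closure of $\{u_t:t\in\mathcal T\}$, with the following property. For every $t\in\mathcal T$ there is $i\ge1$ such that

- $G(u_t,v_i)\le\varepsilon$ and $G(v_{i-1},v_i)\le\varepsilon$;
- $u_t$ is uniformly within $\varepsilon$ of a convex combination of $v_{i-1}$ and $v_i$.

**Lemma 2 (Existence of Grids).** *Under Assumption 2, for $\varepsilon\le1$ there is an explicit $\varepsilon$-grid with $N=O(\varepsilon^{-1/2})$. There is also $\Lambda\ge3/2$ such that*

$$|u_t'(y)-u_t'(x)|\le\Lambda|y-x|/\rho(x)\qquad(t\in\mathcal T,\ x\in\operatorname{int}I,\ y\in I).\tag{2}$$

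**Algorithm 1 (Screening the Path).** Set $q=\lceil\Lambda/\varepsilon\rceil$. For each $i=1,\dots,N$:

1. Find an optimal portfolio $w$ for $v_i$, with payoff $W=w^\top X$.
2. If $n+1\le q$, use Carathéodory's theorem to represent $W$ with at most $n+1$ assets. Keep these assets.
3. Otherwise, put $\psi_j=(X_j-W)/\sqrt{\rho(W)}$, with $0/0=0$, for $j\in\operatorname{supp}w$. For $l=1,\dots,q$, choose $j_l\in\operatorname{supp}w$ to minimize $\mathbb E(\psi_{j_1}+\dots+\psi_{j_l})^2$. Keep $j_1,\dots,j_q$.

Return the set of all kept assets.

**Theorem 3 (Optimality of Grid Search).** *Let Assumptions 1 and 2 hold.*

*(i) Algorithm 1 returns a $3\varepsilon$-safe shortlist of at most $N\min\{n+1,q\}$ assets.*

*(ii) Every nonempty $S$ satisfies $\max_i\ell_S(v_i)\le L(S)\le\max_i\ell_S(v_i)+3\varepsilon$.*

*(iii) Under SETH, for no $\gamma>0$ can $L(S)$ be computed to accuracy $\varepsilon$ in time $\varepsilon^{-1/2+\gamma}\operatorname{poly}(|X|)$.*

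Part (iii) applies to all algorithms, including those that never compute a point of the path.

## 4 Notable Particular Cases

### 4.1 Logarithmic and Exponential Utility

For $\log(z+\eta)$ with $\eta>0$ we have $R(z)=z/(z+\eta)$, and for exponential utility $R(z)=az$. All three theorems therefore apply to the entire LOG and EXP paths of Du, Guo and Wang.

For these utilities the ellipsoid method computes each $V_S(v_i)$ to accuracy $\varepsilon$ in time polynomial in $|X|$ and $\log(1/\varepsilon)$. The path loss can thus be computed in time $\varepsilon^{-1/2}\operatorname{poly}(|X|,\log(1/\varepsilon))$, which matches Theorem 3(iii).

The shift $\eta$ matters. At $\eta=0$ the logarithmic path is constant, whereas every fixed $\eta>0$ makes exact screening NP-hard.

### 4.2 Stochastic Spanning

A set $S$ *spans* the market if $\ell_S(v)=0$ for every continuous, nondecreasing, concave $v$ on $I$.

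**Corollary 1 (Complexity of Spanning).** *Deciding whether $S$ spans a rational data matrix is coNP-complete. It remains so when $S$ omits only two assets.*

Hardness persists if the investors are restricted to any subclass that contains the exponential utilities. Examples are prudent investors and investors with nonincreasing absolute risk aversion.

## 5 Conclusion

Screening for a whole path costs a factor $\varepsilon^{-1/2}$ more than screening at one point, in the number of assets and, under SETH, in running time. Exact screening is intractable as soon as relative risk aversion varies.

These are worst-case statements for bounded price relatives and long-only portfolios. The hard instances use exponentially small tolerances, which Theorem 3(ii) shows to be unavoidable for the LOG and EXP paths. We have not studied how short the lists are on market data. Conditions on factor models under which exact screening becomes tractable would be a useful next step.

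# SUPPLEMENTARY MATERIAL

## S1 Paths and Grids

**Proof of Lemma 1.** The penalty is constant on $\{w\ge0:\|w\|_1=t\}$. Hence a solution of norm $t$, once normalized, is optimal for $u_t$.

Conversely, let $w$ be optimal for $u_t$, with payoff $W$. Then

$$\mathbb E[u'(tW)X_j]\le\lambda:=\mathbb E[u'(tW)W],$$

with equality on the support of $w$. These are the optimality conditions of the convex problem (1) at $tw$. ∎

**Proof of Lemma 2.** We construct $O(N)$ cells with errors $O(N^{-2})$, and then take $N\asymp\varepsilon^{-1/2}$. Concavity gives

$$G(f,v)\le\tfrac32\|f'-v'\|_\infty,\qquad G(f,v)\le\frac{\|f'-v'\|_\infty^2}{2\min_I(-f'')}.\tag{S1}$$

*Compact windows.* The functions $\partial_tu_t'$, $\partial_t^2u_t$ and $u_t''$ are bounded, and $-u_t''$ is bounded away from zero. An equally spaced grid in $t$ works, by (S1) and linear interpolation. Inequality (2) is immediate.

*Entire paths.* Write $s=x-1/2$. For logarithmic utility ($\nu=1$) and power utility,

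$$u_t'=(1+\beta s)^{-\nu},\qquad \beta=\frac{t}{t/2+\eta}\in(0,2).$$

For exponential utility, $u_t'=e^{-\beta s}$ with $\beta=at\in(0,\infty)$. In each case $u_t'$ is convex and decreasing, with values in $[0,1]$. Its chord slopes at $x$ are therefore at most $1/s\le3/(2\rho(x))$ in absolute value, which proves (2).

For $0\le\beta\le2$, the first two $\beta$-derivatives of $u_t'$ are bounded, and $-u_t''\ge c\beta$ for a constant $c>0$. Take $\beta_i=2(i/N)^2$. The first bound in (S1) handles the first cell. On the other cells, the second bound gives

$$G\le C(\beta_i-\beta_{i-1})^2/\beta_{i-1}=O(N^{-2}).$$

The interpolation errors are also $O(N^{-2})$.

It remains to treat exponential utility with $\beta\ge2$. Let $f$ and $v$ have parameters $\beta\le\beta'$, and put $A=e^{-\beta s}$ and $B=e^{-\beta's}$. Then

$$\sup_{h\in\mathbb R}\Big\{A\frac{1-e^{-\beta h}}\beta-Bh\Big\}=\frac{A-B+B\log(B/A)}\beta\le\frac{(A-B)^2}{\beta A}\le\frac{(\beta'-\beta)^2s^2e^{-\beta s}}\beta.$$

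Thus $G(f,v)\le(\beta'-\beta)^2/\beta^3$. Also $|\partial_\beta^2f|\le2/\beta^3$. Use the points $2(N/i)^2$ for $i=N,\dots,1$. Consecutive points satisfy $(\beta'-\beta)^2/\beta^3\le18/N^2$, which controls both errors. Finally, for $\beta\ge2N^2$ we have $0\le f\le1/(2N^2)$, so the last grid function can be $v=0$. ∎

## S2 Upper Bounds

**Proof of Theorem 3(i) and (ii).** Suppose $W$ is an optimal payoff for $v$ on $S$. Then $\mathbb E[v'(W)(W'-W)]\le0$ for every payoff $W'$ on $S$. By the definition of $G$,

$$\mathbb Ef(W)\ge V_S(f)-G(f,v).\tag{S2}$$

(i) Fix $f=u_t$, and let $v=v_i$ be its grid function. If step 2 is used, (S2) suffices.

Suppose step 3 is used. Since $\sum_jw_j(X_j-\frac12)(2-X_j)\ge0$, we have $\sum_jw_j(X_j-W)^2\le\rho(W)$. Hence

$$\sum_jw_j\psi_j=0,\qquad\sum_jw_j\mathbb E\psi_j^2\le1.$$

Averaging over $j$ with weights $w_j$ shows that each greedy choice increases the squared norm by at most one. The payoff $\widetilde W=q^{-1}\sum_lX_{j_l}$ therefore satisfies

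$$\mathbb E[(\widetilde W-W)^2/\rho(W)]\le1/q,$$

and $\widetilde W=W$ wherever $\rho(W)=0$. Moreover $\mathbb E[v'(W)(\widetilde W-W)]=0$, because the optimality conditions hold with equality on the support of $w$.

Fix $x\in\operatorname{int}I$, and put $e=v'(x)-f'(x)\in[-1,1]$ and $\rho=\rho(x)$. By (2),

$$D(y):=f(y)-f(x)-v'(x)(y-x)\ge-e(y-x)-\frac{\Lambda(y-x)^2}{2\rho}.$$

The point $y=x-e\rho/\Lambda$ lies in $I$, because $\Lambda\ge3/2$. Evaluating there gives $e^2\rho/(2\Lambda)\le G(f,v)\le\varepsilon$. The inequality

$$|e(y-x)|\le\frac{e^2\rho}{2\Lambda}+\frac{\Lambda(y-x)^2}{2\rho}$$

now yields $D(y)\ge-\varepsilon-\Lambda(y-x)^2/\rho$ for all $y\in I$. Taking $x=W$ and $y=\widetilde W$, and using (S2), we obtain

$$\mathbb Ef(\widetilde W)\ge\mathbb Ef(W)-\varepsilon-\Lambda/q\ge V(f)-3\varepsilon.$$

(ii) The first inequality holds because $\ell_S$ is continuous in the uniform norm. For the second, let $u_t$ be within $\varepsilon$ of $\theta v_{i-1}+(1-\theta)v_i$. Then

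$$V(u_t)\le\theta V(v_{i-1})+(1-\theta)V(v_i)+\varepsilon.$$

Evaluating $u_t$ at the optimum of $v_i$ on $S$ and using (S2) gives

$$V_S(u_t)\ge\theta V_S(v_{i-1})+(1-\theta)V_S(v_i)-2\varepsilon.$$

Subtracting proves the claim. ∎

## S3 Size of a Shortlist

### S3.1 A Two-Scenario Market

Both lower bounds use Assumption 1 through the following lemma.

**Lemma S1.** *There are a compact interval $\mathcal T_0\subseteq\mathcal T$ and positive rationals $x_0,g,\alpha_0$, with $\alpha_0\le1/4$, that have the following property. For $\theta\in\{0,1\}$ and $|\alpha|\le\alpha_0$, the numbers*

$$Y^+=x_0+g\alpha-\theta\alpha^2,\qquad Y^-=1-\alpha$$

*lie in $[3/4,3/2]$, and some $t\in\mathcal T_0$ satisfies*

$$(g-2\theta\alpha)\,u_t'(Y^+)=u_t'(Y^-).\tag{S3}$$

**Proof.** There are an interior point $t_0$ of $\mathcal T$ and a rational $x_0\in(1,5/4)$ with $R(t_0x_0)\ne R(t_0)$. Otherwise, continuity would make $R$ constant on $\mathcal T$.

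The function $t\mapsto u'(t)/u'(tx_0)$ has logarithmic derivative $(R(tx_0)-R(t))/t$, which is nonzero at $t_0$. Move $t_0$ slightly so that the value $g$ of this function is rational. Then (S3) holds at $(\alpha,t)=(0,t_0)$, and the implicit function theorem solves it for $t$ when $|\alpha|$ is small. ∎

From now on, fix a rational $\kappa\in(0,1]$ such that

$$\kappa\le u_t'\le1,\qquad\kappa\le-u_t''\le1/\kappa\qquad\text{on }I,\text{ for all }t\in\mathcal T_0.$$

### S3.2 Proof of Theorem 1

The upper bound is Theorem 3(i). For the lower bound, take two equally likely regimes $+$ and $-$. For $i=1,\dots,N$, let $Y_i$ be the payoff in Lemma S1 with $\theta=1$ and $\alpha_i=i\alpha_0/N$. Let $f_i$ be the corresponding $u_t$. By (S3), for $j\ne i$,

$$\mathbb E[f_i'(Y_i)(Y_i-Y_j)]=\tfrac12f_i'(Y_i^+)(\alpha_i-\alpha_j)^2\ge D:=\frac{\kappa\alpha_0^2}{2N^2}.$$

Let $M=2^k-1$. Let $\xi_1,\dots,\xi_M$ be the nonconstant $\pm1$-valued characters of a uniform point of $\{0,1\}^k$, drawn independently of the regime. They are centered and orthonormal. Write $\bar\xi$ for their average. The market has $2^{k+1}$ equally likely scenarios and the $NM$ assets

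$$X_{jl}=Y_j+(\xi_l-\bar\xi)/8\in I.$$

Equal weights on the assets of type $i$ give the payoff $Y_i$.

For any portfolio $w$ with payoff $W$, put $\omega_j=\sum_lw_{jl}$ and $\pi_l=\sum_jw_{jl}$. Given the regime, $W$ has mean $\sum_j\omega_jY_j$ and variance $(\sum_l\pi_l^2-1/M)/64$. Strong concavity, followed by the tangent bound at $Y_i$, gives

$$V(f_i)-\mathbb Ef_i(W)\ge(1-\omega_i)D+\frac\kappa{128}\Big(\sum_l\pi_l^2-\frac1M\Big).$$

Both terms are nonnegative.

Suppose that $w$ uses at most $M/8$ assets of type $i$. If $\omega_i\le1/2$, the loss is at least $D/2$. Otherwise $\sum_l\pi_l^2\ge\sum_lw_{il}^2\ge2/M$, and the loss is at least $\kappa/(128M)$.

Choose $N=\lfloor(\kappa\alpha_0^2/(8\varepsilon))^{1/2}\rfloor$, and choose the largest $k$ with $2^{k+1}\le n$ and $M\le\kappa/(256\varepsilon)$. Both losses are then at least $2\varepsilon$. Every $\varepsilon$-safe shortlist thus has more than $M/8$ assets of each type, and

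$$NM/8\asymp\varepsilon^{-1/2}\min\{n,1/\varepsilon\}.\qquad∎$$

## S4 Screening

### S4.1 The Market of a Formula

Take a CNF formula with $m$ variables and $K\ge1$ nonempty clauses, and an integer $M\ge1$. Put $n=2(1+m+K+M)$ and

$$\delta=\frac1{4m},\qquad a_1=\frac1{8mK},\qquad a_{i+1}=\frac{1-2\delta}2a_i,\qquad b_{i+1}=\frac{1+\delta}2a_i,$$

$$c=\frac{\kappa\alpha_0^2\delta a_1}{32n},\qquad c_i=2^{-i}c,\qquad c_*=\frac{c_m}{mK}.$$

Since $(1-2\delta)^m\ge1/2$, we have $a_i\ge2^{-i}a_1$ for $i\le m$.

A *plan* consists of a number $\alpha\in[-\alpha_0,\alpha_0]$ and nonnegative *positions*

$$p_i,\ q_i\quad(i\le m),\qquad h_k\quad(k\le K),\qquad y_l\quad(l\le M),$$

whose sum is at most one. Associate $p_i$ with the $i$th variable and $q_i$ with its negation. Let $L_k$ be the sum of the positions of the literals in clause $k$, and put $z_i=p_i-q_i$. Define the *residuals*

$$\begin{aligned}
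r_1&=z_1-2a_1\alpha/\alpha_0,& r_{i+1}&=z_{i+1}-(p_i+q_i)+b_{i+1}\quad(i<m),\\
r_k'&=h_k+\frac1K\sum_ly_l-L_k,& r_l''&=y_l,
\end{aligned}$$

and the *fee*

$$\varphi=\sum_ic_i(p_i+q_i)+c_*\sum_kh_k+c_*\Big(1-\frac1{2K}\Big)\sum_ly_l.$$

There are $n$ equally likely scenarios. In two of them the plan pays

$$x_0+g\alpha-\varphi\qquad\text{and}\qquad1-\alpha-\varphi.$$

For each residual $r$ there are two more scenarios, in which it pays $1-\varphi\pm r/4$. All payoffs lie in $I$, since $|r|\le5/4$ and $\varphi\le1/16$.

The plans form a product of a segment and a simplex, and payoffs are affine in the plan. We take the $d=2(1+2m+K+M)$ vertices of this product as the assets. Portfolios then give exactly the plans.

The two vertices with $y_l=1$ are the *index assets of label $l$*. The other $2(1+2m+K)$ assets form $S_0$, and portfolios on $S_0$ give exactly the plans with $y=0$. The matrix is rational and is computable in time polynomial in $m$, $K$ and $M$.

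### S4.2 Optimality Conditions

Fix a risk-averse investor and a plan. Normalize the marginal utilities in the $n$ scenarios to sum to one. For a residual $r$, let $\theta_\pm$ be the normalized values in its two scenarios, and put $\mu=(\theta_--\theta_+)/4$. By strict concavity, $\mu$ has the same sign as $r$. Denote these numbers by $\mu_i,\mu_k',\mu_l''$, and set $\mu_{m+1}=0$.

**Lemma S2.** *For every risk-averse investor, every optimal plan, in the full market or on $S_0$, satisfies*

$$p_iq_i=0,\qquad r_k'\le0,\qquad|\mu_i|\le2c_i,\qquad|\mu_k'|\le c_*.$$

**Proof.** Extend the utility to a $C^1$, strictly increasing, strictly concave function on $\mathbb R$. First drop the upper bound on the sum of the positions. A maximizer still exists, because the fee drives the mean payoff to $-\infty$ as the positions grow.

At a maximizer the following inequalities hold, each with equality if the indicated position is positive:

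$$\begin{aligned}
p_i:&\quad-\mu_i+\mu_{i+1}+\textstyle\sum^+\mu_k'\le c_i,\\
q_i:&\quad\phantom{-}\mu_i+\mu_{i+1}+\textstyle\sum^-\mu_k'\le c_i,\\
h_k:&\quad-\mu_k'\le c_*,\\
y_l:&\quad-\tfrac1K\textstyle\sum_k\mu_k'-\mu_l''\le c_*\big(1-\tfrac1{2K}\big).
\end{aligned}$$

Here $\sum^+$ and $\sum^-$ run over the clauses containing the $i$th variable and its negation, respectively. On $S_0$ the last line is absent.

We claim that $\mu_k'\le0$ for every $k$. There are three cases.

- If $h_k>0$, then $\mu_k'=-c_*$.
- If some $y_l>0$, then $\mu_l''>0$, and the last line gives $\sum_j(\mu_j'+c_*)\le c_*/2$. Each summand is nonnegative, so $\mu_k'\le-c_*/2$.
- Otherwise, $r_k'=-L_k\le0$.

Thus $-c_*\le\mu_k'\le0$ and $r_k'\le0$.

The first two lines now give $|\mu_i|\le c_i+|\mu_{i+1}|+Kc_*$. By backward induction,

$$|\mu_i|\le2c_i-c_m+\frac{m-i+1}mc_m\le2c_i.$$

The last inequality is strict for $i\ge2$. Hence $|\mu_{i+1}|<c_i$ for every $i\le m$. It follows from the equalities that $p_i>0$ forces $\mu_i<0$, and that $q_i>0$ forces $\mu_i>0$. In particular, $p_iq_i=0$.

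These signs also show that $z_i$ and $r_i$ have opposite signs whenever $z_i\ne0$. So $|z_i|\le|z_i-r_i|$, which means

$$|z_1|\le2a_1,\qquad|z_{i+1}|\le\big||z_i|-b_{i+1}\big|.$$

By induction, $|z_i|\le2a_1$ for all $i$. Since $r_k'\le0$,

$$\sum_kh_k+\sum_ly_l\le\sum_kL_k\le2mKa_1.$$

The sum of all positions is therefore at most $4mKa_1=1/2$. Every relaxed maximizer is thus a plan, so the relaxed and original problems have the same maximizers. ∎

**Lemma S3 (Unsatisfiable Formulas).** *If the formula is unsatisfiable, no optimal portfolio of any risk-averse investor holds an index asset.*

**Proof.** Suppose that some $y_l>0$. Then $r_k'\le0$ gives $L_k>0$ for every $k$. Since $p_iq_i=0$, the literals with positive positions are consistent, and they satisfy every clause. ∎

### S4.3 The Path Visits Every Assignment

**Lemma S4.** *For every $\sigma\in\{-1,1\}^m$ there is $t\in\mathcal T_0$ such that the optimal plan of $u_t$ on $S_0$ satisfies*

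$$\sigma_iz_i\ge\delta a_i\quad(i\le m),\qquad h_k\ge L_k-\delta a_m/2\quad(k\le K).$$

**Proof.** *Continuity.* By strict concavity, the optimal payoff vector is unique, and hence continuous in $t$. It determines $\varphi$, $\alpha$ and all residuals. Since $p_iq_i=0$, the positions follow recursively from

$$z_1=2a_1\alpha/\alpha_0+r_1,\qquad z_{i+1}=|z_i|-b_{i+1}+r_{i+1},\qquad h_k=L_k+r_k'.\tag{S4}$$

They are therefore also unique and continuous in $t$.

*Residuals.* For $t\in\mathcal T_0$, the bounds $-u_t''\ge\kappa$ and $u_t'\le1$ give $|\mu|\ge\kappa|r|/(8n)$ for each residual. Lemma S2 and the choice of $c$ yield

$$|r_i|\le16nc_i/\kappa\le\delta a_i/2,\qquad|r_k'|\le8nc_*/\kappa\le\delta a_m/2.\tag{S5}$$

This proves the bound on $h_k$.

*Endpoints.* Apply Lemma S1 with $\theta=0$ and $\alpha=\pm\alpha_0$ to obtain $t_\pm$. For $v=u_{t_\pm}$, the function

$$\Psi(\alpha)=v(x_0+g\alpha)+v(1-\alpha)$$

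is $\kappa$-strongly concave and is stationary at $\pm\alpha_0$. By monotonicity and concavity, $n$ times the expected utility of any plan is at most

$$\Psi(\pm\alpha_0)+(n-2)v(1)-\tfrac\kappa2(\alpha\mp\alpha_0)^2.$$

On the other hand, solving (S4) with $\alpha=\pm\alpha_0$ and zero residuals gives a plan on $S_0$. Its positions sum to at most $1/2$, as in Lemma S2, and its fee is at most $c$. So $n$ times its expected utility is at least $\Psi(\pm\alpha_0)+(n-2)v(1)-nc$.

At the optimum, therefore, $(\alpha\mp\alpha_0)^2\le2nc/\kappa\le\alpha_0^2/16$. By (S4) and (S5), $z_1(t_+)\ge a_1$ and $z_1(t_-)\le-a_1$.

*Folding.* We construct nested closed intervals $J_i\subseteq\mathcal T_0$ such that $z_i$ takes every value of $[-a_i,a_i]$ on $J_i$. Let $J_1$ have endpoints $t_\pm$.

Given $J_i$, continuity provides a subinterval $J_{i+1}$ on which $\sigma_iz_i$ stays in $[\delta a_i,a_i]$ and attains both ends. If $i<m$, then (S4) and (S5) give

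$$z_{i+1}\le-\tfrac{1-\delta}2a_i+\tfrac\delta2a_i=-a_{i+1}\qquad\text{where }|z_i|=\delta a_i,$$

$$z_{i+1}\ge\tfrac{1-\delta}2a_i-\tfrac\delta2a_i=a_{i+1}\qquad\text{where }|z_i|=a_i.$$

So the construction continues. Any $t\in J_{m+1}$ has the required properties. ∎

**Lemma S5 (Satisfiable Formulas).** *If the formula is satisfiable, every shortlist that omits both index assets of some label has path loss at least*

$$\varepsilon_*=\frac{\kappa^7c_*^2}{1024\,nK^2M^2}=\frac{4^{-m}}{\operatorname{poly}(m,K,M)}.$$

**Proof.** Apply Lemma S4 to a satisfying assignment, and write $v=u_t$. The optimal plan on $S_0$ has $L_k\ge\delta a_m$, and hence $h_k\ge\delta a_m/2$, for every $k$.

Put $\tau=\kappa^2c_*/(4K)\le\delta a_m/2$. Set $y_1=\tau$ and reduce every $h_k$ by $\tau/K$. This lowers the fee by $c_*\tau/(2K)$. It leaves all residuals unchanged except $r_1''$, which becomes $\tau$. Since $v'\ge\kappa$ and $|v''|\le1/\kappa$,

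$$\ell_{S_0}(v)\ge\frac{\kappa c_*\tau}{2K}-\frac{\tau^2}\kappa=\frac{\kappa^3c_*^2}{16K^2}.\tag{S6}$$

Now consider the optimal payoff $W^*$ in the full market. It is unique, so by symmetry among the labels all $y_l$ equal a common value $\bar y$. Set these positions to zero and add $M\bar y/K$ to each $h_k$. This raises the fee by $M\bar yc_*/(2K)$, removes the symmetric noise $r_l''$, and changes nothing else. Hence $\ell_{S_0}(v)\le M\bar yc_*/(2K)$. Comparing with (S6) gives

$$\bar y\ge\frac{\kappa^3c_*}{8KM}.$$

Finally, let $W$ be the payoff of any plan with $y_l=0$ for some $l$. The values of $W^*-W$ in the two scenarios of $r_l''$ differ by $\bar y/2$. Therefore $\mathbb E(W^*-W)^2\ge\bar y^2/(8n)$. Optimality of $W^*$ and strong concavity give

$$V(v)-\mathbb Ev(W)\ge\frac\kappa2\,\mathbb E(W^*-W)^2\ge\frac{\kappa\bar y^2}{16n}\ge\varepsilon_*.\qquad∎$$

### S4.4 Proof of Theorem 2 and Theorem 3(iii)

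Take $M=|S_0|^{\lceil1/\gamma\rceil}$ and $\varepsilon=\varepsilon_*/2$. Then $|S_0|\le d^\gamma$ and $M\ge d/3$.

If the formula is unsatisfiable, Lemma S3 gives case (a). If it is satisfiable, Lemma S5 shows that every $\varepsilon$-safe shortlist contains an index asset of each label, which gives case (b). The construction takes polynomial time, so the problem is NP-hard.

For $k$-SAT with fixed $k$, the numbers $K$, $M$ and $|X|$ are polynomial in $m$, and $1/\varepsilon=4^m\operatorname{poly}(m)$. An algorithm running in time $\varepsilon^{-1/2+\gamma}\operatorname{poly}(|X|)$ would solve $k$-SAT in time $2^{(1-2\gamma)m}\operatorname{poly}(m)$ for every $k$. This contradicts SETH.

Computing $L(S_0)$ to accuracy $\varepsilon_*/3$ also separates the two cases. This proves Theorem 3(iii). ∎

## S5 Stochastic Spanning

**Proof of Corollary 1.** For hardness, use exponential utility and $M=1$, so that $S_0$ omits two assets. If the formula is satisfiable, $S_0$ does not span, by Lemma S5. If it is unsatisfiable, Lemma S3 gives $\ell_{S_0}(v)=0$ for all risk-averse investors. These are uniformly dense among continuous nondecreasing concave functions, so $S_0$ spans.

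For membership in coNP, let $s_k(W)$ be the sum of the $k$ smallest of the $n$ payoffs of $W$. Say that $W'$ *dominates* $W$ if $s_k(W')\ge s_k(W)$ for all $k$. By the standard characterization of weak majorization, this is equivalent to each of the following:

- $\mathbb E\min(W',z)\ge\mathbb E\min(W,z)$ for all $z\in I$;
- $\mathbb Ev(W')\ge\mathbb Ev(W)$ for all continuous nondecreasing concave $v$.

Suppose that $S$ spans, and fix a payoff $W$. For every probability measure $P$ on $I$, the utility $\int\min(\cdot,z)\,dP(z)$ gives

$$\max_{W'\text{ on }S}\int\big[\mathbb E\min(W',z)-\mathbb E\min(W,z)\big]\,dP(z)\ge0.$$

The expression is concave in $W'$ and linear in $P$. By the minimax theorem, a single $W'$ works for all $z$. Thus $S$ spans if and only if every portfolio is dominated by a portfolio on $S$.

Divide the simplex into polytopes according to the ordering of the $n$ payoffs. On each polytope $s_k(W)$ is linear, while $s_k(W')$ is concave on $\Delta_S$. The dominated portfolios in each polytope therefore form a convex set. If $S$ does not span, some vertex of some polytope is not dominated.

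This vertex has polynomial bit length. That it is not dominated can be checked by linear programming, because

$$s_k(W')=\max_z\Big\{kz-\sum_i(z-W_i')_+\Big\}.\qquad∎$$
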